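# Analyzing Kalman Filtered Compressed Sensing Below the Restricted Isometry Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani showed that, under a restricted isometry condition, Kalman Filtered Compressed Sensing (KF-CS) converges to the genie-aided Kalman filter, which knows the support of a sparse random walk. We find the sharp asymptotic cost of this convergence when there are too few measurements for such a condition. The signal has length $m$, and its support grows to size $S$ in well separated batches of $s$ indices, added at known times. The noise is Gaussian, $\log m\le s\le S\le m^{1-c_0}$ for a fixed $c_0>0$, and the number $n$ of measurements per frame satisfies $S\ll n\ll s\log(m/s)$. Put $R_*=2\sigma_{obs}^2Ss\log^2(m/s)/n$. We show that, with probability tending to one, (a) every causal estimator accumulates squared distance at least $(1-o(1))R_*$ from the genie, for every time-invariant matrix with unit columns that is well conditioned on the uniformly random support, and (b) a banded random matrix and a polynomial-time variant of KF-CS attain $(1+o(1))R_*$.

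## 1. Introduction

KF-CS [1] tracks a sparse signal by running a Kalman filter (KF) on an estimated support and searching the residual for new indices. Vaswani [2] proved that it converges in probability to the genie-aided KF (GA-KF). Her result requires $\delta_{2S}+\delta_{3S}<1$, where $\delta_k$ is the restricted isometry constant, and its detection delay bound is of order $S^3\log m$. She lists relaxing the isometry condition as ongoing work.

Later stability results [3], [4] allow repeated support changes under weaker isometry conditions. But even $\delta_{2s}\le1/2$ forces $n$ to be at least of order $s\log(m/s)$ [5, Ch. 10]. With fewer measurements, evidence has to be pooled across frames. The GA-KF is the usual benchmark for algorithms that do this [6], but it does not tell us what part of the gap to it is unavoidable.

The closest limits that we know of concern recovery from a fixed data set. They include the multiple-access bounds of Jin and Rao [7] for fixed sparsity, the scaling laws of Fengler et al. [8] for independent frames, the replica analysis of [9], and the all-or-nothing threshold of Reeves, Xu and Zadik [10] for one frame and a Gaussian matrix. A cumulative bound for arbitrary matrices needs more, because a matrix can be designed to reveal some indices early and others late.

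In Sec. 2, we describe a banded matrix and a variant of KF-CS. Under Assumption 1 below, our *key contributions* are:

- (a) in Sec. 3, a lower bound $R_*$ on the total error, and a lower bound $\tau_*$ on the mean detection delay when false additions are few, for any matrix that is well conditioned on a random support;
- (b) in Sec. 4, a proof that the algorithm attains both bounds, constants included.

*Problem Definition.* As in [2],
$$y_t=Ax_t+w_t,\qquad x_t=x_{t-1}+\nu_t,\qquad x_0=0,\qquad \nu_t\sim\mathcal N(0,\sigma_{sys}^2I_{N_t}).$$
The $n\times m$ matrix $A$ has unit-norm columns $A_j$. The matrix $I_{N_t}$ is diagonal, with ones on the support $N_t$. We take $w_t\sim\mathcal N(0,\sigma_{obs}^2I)$, as in the simulations of [2]; the proofs there use bounded noise. All the $w_t,\nu_t$ are independent.

The support starts empty and gains $s$ indices at each of $S/s$ addition times (compare Signal Model 2 of [3]). Its final value is $N$. The *price* of a causal estimator $\hat x_t$ is
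$$R=\sum_{t\ge1}\|\hat x_t-\hat x_{t,GAKF}\|^2 .$$
Since the GA-KF is the conditional mean given the supports, $\mathbb ER$ is the total excess mean squared error. Define
$$\rho=\frac{\sigma_{sys}}{\sigma_{obs}},\qquad L=\log\frac ms,\qquad \lambda=\frac{sL}{n},$$
$$\tau_*=\frac{2L}{\rho}\sqrt{\frac sn},\qquad R_*=\tfrac12S\sigma_{sys}^2\tau_*^2=\frac{2\sigma_{obs}^2SsL^2}{n}.$$

**Assumption 1.** Let $m\to\infty$ with $\sigma_{sys},\sigma_{obs},c_0>0$ fixed. Assume that

1. $\log m\le s\le S\le m^{1-c_0}$;
2. $n/S\to\infty$ and $\lambda\to\infty$;
3. the addition times are known and at least $\log^2m$ frames apart.

An example is $S\approx\sqrt m$, $s=S/10$ and $n\approx S\log\log m$. The assumption implies
$$L\asymp\log m,\qquad \lambda=o(\tau_*),\qquad\tau_*=o(L),\qquad S/s=o(L).$$

We rescale so that $\sigma_{obs}=1$. A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. $A_T$ contains the columns indexed by $T$, $P_T$ projects onto their span, and $P_T^\perp=I-P_T$. We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information. Implied constants may depend on all fixed parameters.

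## 2. Banded Kalman Filtered CS

When discussing one addition, we restart the clock so that it occurs at $t=1$, and we call $t$ the *age*. The added set is $\Delta$ and the earlier support is $N_{old}$.

### 2.1. Decorrelating the Frames

The $t\times t$ covariance matrix $(\rho^2\min(i,j))$ has orthonormal eigenvectors $e_k(i)\propto\sin\frac{(2k-1)\pi i}{2t+1}$ and eigenvalues
$$\gamma_{k,t}=\frac{\rho^2}{4\sin^2\frac{(2k-1)\pi}{4t+2}},\qquad k=1,\dots,t .$$
For $t=v\tau_*$ we have $\rho^2t^2/(\pi k)^2=\frac ns(2v\lambda/\pi k)^2$. Using $2x/\pi\le\sin x\le x$,
$$1\le\frac{\gamma_{k,t}}{\frac ns\left(\frac{2v\lambda}{\pi k}\right)^2}\le23,\quad\text{and the ratio tends to 1 if } k\to\infty,\ k/t\to0. \tag{1}$$

Let $Y_k=\sum_{i=1}^te_k(i)y_i$. Up to a vector in the range of $A_{N_{old}}$, this equals $A_\Delta X_k+\tilde w_k$. Here $X_k\sim\mathcal N(0,\gamma_{k,t}I)$ and $\tilde w_k\sim\mathcal N(0,I)$ are all independent.

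We call $\sqrt\gamma A_\Delta\xi+w$, with $\xi,w$ standard Gaussian, a *look of strength $\gamma$*. A weaker look can be simulated from a stronger one by scaling it and adding noise. For any law of $\Delta$, the Gaussian capacity bound gives
$$I(\Delta;\text{look of strength }\gamma)\le\tfrac n2\log(1+\gamma s/n). \tag{2}$$

### 2.2. The Matrix and the Algorithm

Fix a large integer $\omega$. Form $\omega^2+\omega-1$ blocks of $n_0=\lfloor n/(\omega^2+\omega-1)\rfloor$ rows each. For $c=1,\dots,\omega^2$, *band $c$* consists of blocks $c,\dots,c+\omega-1$ and has $\ell=\omega n_0$ rows.

Each column independently receives a uniformly random *type* $c$. Its entries are independent and equally likely to be $\pm\ell^{-1/2}$ on band $c$, and are zero elsewhere.

Put $\phi_r=rs/(\omega^2\ell)$. Let $\Omega_{c,k}$ be the diagonal matrix that equals $(1+\phi_r\gamma_{k,t})^{-1}$ on the $r$th block of band $c$ and vanishes off the band. After the types below $c$ are removed, the first blocks of band $c$ carry little interference, and $\Omega_{c,k}$ gives them more weight.

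This is the idea of diagonal layering [11] and spatial coupling [12], [13]. The subspace test in step 1 below is of MUSIC type [14].

---

**Algorithm 1. Banded KF-CS**

The parameters are $\epsilon\in(0,1)$ and large constants $\omega,M,v_0$. At each addition time, store the KF state, let $T_{old}$ be the current support estimate, and set $\hat\Delta=\emptyset$.

1. **Sweep.** At age $t_1=\lceil(1+\epsilon)\tau_*\rceil$, let $\mathcal K=\{k:\lambda/M\le k\le M\lambda\}$. For $c=1,\dots,\omega^2$, do the following.
   - Put $T=T_{old}\cup\hat\Delta$. Let $\Pi_c$ project onto the span of $\Omega_{c,k}P_T^\perp Y_k$, $k\in\mathcal K$.
   - Add to $\hat\Delta$ every $j\notin T$ of type $c$ with $\ell\|\Pi_cA_j\|^2\ge(2+\epsilon)L$.

2. **Clean-up.** Let $v=v_0,2v_0,4v_0,\dots$, ending with the first $v$ for which $v\lambda\ge32\log m$. At age $t=\lceil v\tau_*\rceil$, put $K=\lceil v\lambda\rceil$ and replace $\hat\Delta$ by
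$$\Big\{j\notin T_{old}:\ \sum_{k\le K}(A_j'P_{T_{old}}^\perp Y_k)^2/\gamma_{k,t}\ge K/4\Big\}.$$

3. **Kalman prediction and update.** In every frame, output $T_t=T_{old}\cup\hat\Delta$ and the KF estimate computed with system noise covariance $\sigma_{sys}^2I_{T_t}$. Whenever $\hat\Delta$ changes, rerun the KF from the stored state with the new set.

---

## 3. Analyzing an Arbitrary Matrix and Estimator

By (1) and (2), $t$ frames of order $\tau_*$ carry at most about $sL\,t/\tau_*$ nats about $\Delta$. Fano's inequality then limits the detected fraction to about $t/\tau_*$. This could give at best one third of $R_*$.

Lemma 2 gives a stronger constraint, which ties all times together. Informally, the harmonic mean of the detection times is at least $\tau_*$. It is modelled on the converse for priority encoding transmission [15], where the message parts to be decoded are fixed in advance. Here the detected set depends on the noise and on the signal values.

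Lemma 1 removes that dependence by transportation, in the spirit of [16], [17]. It uses Talagrand's inequality [18]: any law $\mu$ on $\mathbb R^q$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$.

**Lemma 1.** Let $\Delta$ be a random $s$-subset of a finite set, and let $(\xi,w)$ be an independent standard Gaussian vector. Let $Z=\Phi_\Delta\xi+w\in\mathbb R^p$, where $\|\Phi_\Delta\|^2\le\Gamma$. Let $D\subseteq\Delta$ be any random set. Given $\Delta$, draw $D^\circ$ from the conditional law of $D$, independently of $Z$. Then
$$H(D^\circ|Z)\le H(D|Z)+s+\sqrt{2ps(1+\Gamma)} .$$

*Proof:* We have $I(\xi,w;D|\Delta)\le H(D|\Delta)\le s$. Apply Talagrand's inequality given $(\Delta,D)$. This yields a standard Gaussian $(\xi^\circ,w^\circ)$, independent of $(\Delta,D)$, at mean squared distance at most $2s$ from $(\xi,w)$.

Put $Z^\circ=\Phi_\Delta\xi^\circ+w^\circ$. Then $(D,Z^\circ)$ has the law of $(D^\circ,Z)$, and $\mathbb E\|Z-Z^\circ\|^2\le2s(1+\Gamma)$.

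Let $\tilde Z$ be $Z$ plus independent $\mathcal N(0,\alpha I)$ noise. Since $h(\tilde Z)\ge h(Z)$,
$$I(\Delta,\xi;Z|\tilde Z)=h(Z)-h(\tilde Z)+\tfrac p2\log(1+\alpha)\le p\alpha/2 .$$
Hence $I(D;Z|\tilde Z)\le s+p\alpha/2$. The capacity bound gives
$$I(D;\tilde Z|Z^\circ)\le I(Z;\tilde Z|Z^\circ)\le\mathbb E\|Z-Z^\circ\|^2/(2\alpha).$$
By the chain rule,
$$I(D;Z)\le I(D;Z^\circ)+s+p\alpha/2+s(1+\Gamma)/\alpha .$$
Optimize over $\alpha$ and subtract both sides from $H(D)$. ∎

The next two lemmas concern a *single addition*. The set $\Delta$ is a uniform $s$-subset of a known set of $m_0\ge m-S$ indices, and $y_t=A_\Delta(x_t)_\Delta+w_t$. The *lists* $\Lambda_t$ are functions of $y_1,\dots,y_t$ with $|\Lambda_t|\le\kappa s$.

Call $j\in\Delta$ *reachable at $t$* if $\Pr(j\in\Lambda_t|\Delta)\ge\theta$. Let $d_t(\Delta)$ be the reachable fraction of $\Delta$.

**Lemma 2.** Assume that Assumption 1 holds. Fix $\kappa,V\ge1$ and $\theta,\epsilon\in(0,1)$. Uniformly over $A$ and the lists,
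$$\Pr\Big(\|A_\Delta\|^2\le2\ \text{ and }\sum_{\tau_*/V\le t\le V\tau_*}\frac{\tau_*\,d_t(\Delta)}{t^2}>1+\epsilon\Big)\to0 .$$

*Proof:* Suppose that, along a subsequence, the family $\mathcal F$ of such sets has probability at least $\eta>0$. For the rest of the proof, take $\Delta$ uniform on $\mathcal F$. This does not change the functions $d_t$. Put $\bar d_t=\mathbb E\,d_t(\Delta)$. We will choose a small constant $\beta$, then a large $J$, then a large $M$.

*Step 1: identical blocks of information.* A *bundle* consists of one look of strength
$$g_i=\frac ns\Big(\frac{2\beta\lambda}{\pi i}\Big)^2$$
for each integer $i\in[\lambda/M,M\lambda]$. Let $Z_1,Z_2,\dots$ be bundles, with all looks independent given $\Delta$. Put $I_r=I(\Delta;Z_1,\dots,Z_r)$. By (2) and $\int_0^\infty\log(1+b^2/u^2)\,du=\pi b$,
$$I_1\le\beta sL. \tag{3}$$

Fix $t\in[\tau_*/V,V\tau_*]$ and define $r$ by $(r-2)\beta<t/\tau_*\le(r-1)\beta$. Thus $1/(\beta V)\le r\le V/\beta+2$. Write $Z=(Z_1,\dots,Z_r)$.

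By (1), for large $m$ and every $i$ in a bundle, $\gamma_{k,t}\le g_i$ whenever $ri<k\le r(i+1)$. These $Y_k$ can therefore be simulated from $Z$. Let $Z_0$ contain the simulation noise and the remaining looks, which have $k\le r(\lambda/M+1)$ or $k>rM\lambda$. Summing (2) with the upper bound in (1) gives
$$I(\Delta;Z_0)\le(\epsilon_M+o(1))sL,\qquad \epsilon_M=O_{\beta,V}(M^{-1}\log M).$$
We may now regard $\Lambda_t$ as a function of $(Z,Z_0)$, without changing its joint law with $\Delta$.

*Step 2: a nearly decodable set that does not depend on the noise.* Let $D=\Delta\cap\Lambda_t$. Then $H(D|Z,Z_0)\le\kappa s$. By conditional independence,
$$I(D;Z_0|Z)\le H(D|\Delta)+I(\Delta;Z_0|Z)\le s+I(\Delta;Z_0).$$
So $H(D|Z)\le(\epsilon_M+o(1))sL$. Apply Lemma 1 with $p=O(n\lambda)$ and $\Gamma=2\max g_i=O(n/s)$. Its error term is $s+O(n\sqrt\lambda)=o(sL)$.

Let $W$ be the union of $J$ copies of $D^\circ$, independent of one another and of all bundles given $\Delta$. Then
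$$H(W|Z)\le J(\epsilon_M+o(1))sL. \tag{4}$$

Each reachable index lies in $W$ with conditional probability at least $1-(1-\theta)^J$. A given set $W$ is contained in at most a fraction $(s/m_0)^{|W|}$ of all $s$-sets. Therefore
$$H(W)\ge H(\Delta)-H(\Delta|W)\ge\log\eta+\mathbb E|W|\log\frac{m_0}{s}\ge\big(\bar d_t-(1-\theta)^J-o(1)\big)sL. \tag{5}$$

*Step 3: concavity.* Given $W$, the bundles are exchangeable. So the increments
$$I(\Delta;Z_{i+1}|Z_1,\dots,Z_i,W)=h(Z_{i+1}|Z_1,\dots,Z_i,W)-h(Z_1|\Delta)$$
do not increase with $i$. The same holds without $W$. Hence
$$I_{r+1}-I_r\le H(W|Z)+I(\Delta;Z_{r+1}|Z,W)\le H(W|Z)+\tfrac1rI(\Delta;Z|W).$$
Also $I(\Delta;Z|W)=I_r-H(W)+H(W|Z)$. Rearranging,
$$H(W)\le(r+1)I_r-rI_{r+1}+(r+1)H(W|Z). \tag{6}$$

Choose $J$ with $(1-\theta)^J\le\beta$, and then $M$ with $(V/\beta+3)J\epsilon_M\le\beta$. For large $m$, uniformly in $t$, (4)–(6) give
$$\bar d_t\le\frac{r(r+1)}{sL}\Big(\frac{I_r}{r}-\frac{I_{r+1}}{r+1}\Big)+3\beta .$$

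*Step 4: summation.* The weights $\tau_*/t^2$ belonging to one value of $r$ sum to at most
$$\frac{1+o(1)}{\beta(r-1)(r-2)}\le\frac{1+O(\beta V)}{\beta r(r+1)}.$$
All the weights together sum to $O(V)$. The differences $I_r/r-I_{r+1}/(r+1)$ are nonnegative and telescope. By (3),
$$\sum_t\frac{\tau_*\bar d_t}{t^2}\le(1+O(\beta V))\frac{I_1}{\beta sL}+O(\beta V)\le1+O(\beta V).$$
The implied constants in this step are absolute. For small $\beta$ this contradicts the definition of $\mathcal F$. ∎

**Lemma 3.** Assume that Assumption 1 holds. Fix $\kappa\ge1$, $\epsilon\in(0,1)$ and $a\in\{0,1\}$, and put $V=16/\epsilon$. Uniformly over $A$ and the lists,
$$\Pr\Big(\|A_\Delta\|^2\le2\ \text{ and }\sum_{t\le V\tau_*}\ \sum_{j\in\Delta\setminus\Lambda_t}x_{t,j}^{2a}<(1-\epsilon)\frac{s\rho^{2a}\tau_*^{a+1}}{a+1}\Big)\to0 .$$

*Proof:* For $v>0$ and $d\in[0,1]$,
$$v^a(1-d)\ge v^a1_{\{v<1\}}+(1_{\{v\ge1\}}-d)/v^2 .$$
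By Lemma 2, it suffices to treat a fixed $\Delta$ whose sum in that lemma is at most $1+\epsilon/8$. Put $v=t/\tau_*$ and sum over $\tau_*/V\le t\le V\tau_*$:
$$\tau_*^{-a-1}\sum_tt^a(1-d_t(\Delta))\ge\frac1{a+1}-\frac2V-\frac\epsilon8-o(1)\ge\frac{1-\epsilon/2}{a+1}-o(1).$$

Consider the sum of $x_{t,j}^{2a}$ over the unreachable pairs $(t,j)$ in this range. Its mean is $s\rho^{2a}\sum_tt^a(1-d_t(\Delta))$. Its standard deviation is $O(\sqrt s\,\tau_*^{a+1})$, because the $s$ paths are independent.

We must subtract the unreachable pairs with $j\in\Lambda_t$. By Cauchy–Schwarz, they contribute $O(\sqrt\theta\,s\tau_*^{a+1})$ in mean, with a constant independent of $\theta$. By the Chebyshev and Markov inequalities, the probability in the lemma is $O(\sqrt\theta)+o(1)$. Since $\theta$ is arbitrary, the claim follows. ∎

Applying Lemma 3 to each addition gives the lower bound.

**Theorem 1.** Assume that Assumption 1 holds and that the added sets are uniformly random. Let $A$ be any matrix with unit-norm columns, deterministic or independent of the signal and noise. Fix $\delta,\epsilon\in(0,1)$ and $\kappa\ge1$. Let $\mathcal G$ be the event $\|A_N'A_N-I\|\le\delta$.

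1. For every causal estimator,
$$\Pr\big(\mathcal G,\ R<(1-\epsilon)R_*\big)\to0 .$$
2. For all causal support estimates $T_t$,
$$\Pr\Big(\mathcal G,\ \sup_t|T_t\setminus N_t|\le\kappa s,\ \sum_t|N_t\setminus T_t|<(1-\epsilon)S\tau_*\Big)\to0 .$$

*Proof:* Consider one addition. Condition on $A$, the earlier additions, the whole paths of their coefficients, the earlier noise, and the estimator's randomness. Subtracting the old signal gives the single-addition model for at least $\log^2m\gg\tau_*$ frames.

On $\mathcal G$, every addition has $\|A_\Delta\|^2\le2$. So, by Markov's inequality, the bound of Lemma 3 holds on $\mathcal G$ for all but $o_P(S/s)$ additions.

For part 2, take $a=0$. Let $\Lambda_t=T_t\setminus N_{old}$ if this set has at most $(\kappa+1)s$ elements, and let $\Lambda_t=\emptyset$ otherwise.

For part 1, fix a large integer $q$. Let $\Lambda_t$ index the $qs$ largest magnitudes of $\hat x_t$ outside $N_{old}$, and let $\mu$ be the smallest of these. At least $(q-1)s$ listed indices lie outside $N_t$, where the genie's estimate is zero. Writing $z=\hat x_{t,GAKF}$,
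$$\|\hat x_t-z\|^2\ge\sum_{j\in\Delta\setminus\Lambda_t}\big[(q-1)\mu^2+(|z_j|-\mu)_+^2\big]\ge\Big(1-\frac1q\Big)\sum_{j\in\Delta\setminus\Lambda_t}z_j^2 .$$

On $\mathcal G$, the genie's error variance in each coordinate is at most that of least squares, and hence at most $1/(1-\delta)$. So the sum of $(z_j-x_{t,j})^2$ over all additions, $t\le V\tau_*$ and $j\in\Delta$ is $O_P(S\tau_*)=o_P(R_*)$.

By the triangle inequality, we may replace $z_j$ by $x_{t,j}$ and use Lemma 3 with $a=1$. Both parts follow on taking $q$ large and the $\epsilon$ of Lemma 3 small. ∎

The event $\mathcal G$ is the isometry condition of [2, Assumption 1], with a fixed margin and imposed on the true support only. It ensures that the genie itself tracks the signal.

## 4. Convergence to Genie-Aided KF at the Optimal Price

Fix any support sequence and draw $A$ as in Sec. 2.2. For each addition, we analyze the run of Algorithm 1 that starts from $T_{old}=N_{old}$ and the genie's KF state. If all these runs end with $\hat\Delta=\Delta$, then by induction they coincide with the actual run.

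Lemma 4 controls false additions and the clean-up. Lemma 5 shows that the sweep misses few indices. Lemma 6 turns support errors into estimation errors. All bounds are uniform over the additions. Write $U=\Delta\setminus\hat\Delta$ and $F=\hat\Delta\setminus\Delta$.

**Lemma 4.** Assume that Assumption 1 holds. Fix $\epsilon,\omega,M$ and take $v_0$ large enough. There is an event $\mathcal E$, with $\Pr(\mathcal E)\to1$, on which:

1. $\|A_{N\cup B}'A_{N\cup B}-I\|\le\bar\delta=O(\sqrt{S/n})$ for every set $B$ with $|B|\le s/\log m$;
2. every sweep has $|F|\le s/\log m$;
3. every clean-up has $F=\emptyset$, and the last one after each addition has $\hat\Delta=\Delta$.

Also, the clean-up with parameter $v$ has $\mathbb E[|U|1_{\mathcal E}]\le se^{-v\lambda/16}$.

*Proof:* Condition on the types. For a fixed unit vector $z$, the entries of $Az$ are independent and sub-Gaussian with variance proxy $1/\ell=O(1/n)$, and $\mathbb E\|Az\|^2=1$. By Bernstein's inequality, a deviation of $\|Az\|^2$ by $u\le1$ has probability at most $2e^{-c_1nu^2}$, for a constant $c_1>0$. There are at most $e^{2s}$ sets $B$, and each needs a $1/4$-net of at most $9^{2S}$ unit vectors. A union bound gives part 1.

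Next, let $\Pi$ be a projector of rank at most $p$, independent of $A_j$. For a standard Gaussian vector $g$ and $0<\mu<1$,
$$\mathbb Ee^{\mu\ell\|\Pi A_j\|^2/2}=\mathbb Ee^{\sqrt{\mu\ell}\,g'\Pi A_j}\le\mathbb Ee^{\mu\|\Pi g\|^2/2}\le(1-\mu)^{-p/2}. \tag{7}$$

A column of type $c$ outside $N_t$ is independent of $\Pi_c$, whose rank is $O(\lambda)=o(L)$. By (7) with $\mu$ near 1, the sweep accepts it with probability at most $e^{-(1+\epsilon/4)L}$. So $\mathbb E|F|\le se^{-\epsilon L/4}$. Markov's inequality and a union bound over the $o(L)$ additions give part 2.

For the clean-up, write $P^\perp=P^\perp_{N_{old}}$. Use (7) with $\mu=1/2$ and the projector onto the range of $P^\perp A_\Delta$. Since $s\ge\log m$, with probability tending to one,
$$\|A_\Delta'P^\perp A_j\|^2=O(s/n)\quad\text{for all additions and all }j\notin N_t .$$
Fix an $A$ that satisfies this and part 1. The variables $A_j'P^\perp Y_k/\sqrt{\gamma_{k,t}}$, $k\le K$, are independent centered Gaussians with variances
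$$\|A_\Delta'P^\perp A_j\|^2+\|P^\perp A_j\|^2/\gamma_{k,t}.$$
By (1), $\gamma_{k,t}\ge n/(3s)$. We use the standard bounds $\Pr(\chi_K^2\ge2K+3x)\le e^{-x}$ and $\Pr(\chi^2_K\le K/2)\le e^{-K/16}$ [19].

For $j\notin N_t$, the variances are at most $Cs/n$, with $C$ independent of $v_0$. With probability at least $1-m^{-3}$, the test statistic is at most
$$(Cs/n)(2K+9\log m)\le o(K)+9C\lambda/c_0 .$$
This is below $K/4$ if $v_0$ is large.

For $j\in\Delta$, the variances are at least $\|P^\perp A_j\|^4\ge1/2$. So $j$ is missed with probability at most $e^{-K/16}$, which is at most $m^{-2}$ in the last clean-up. Union bounds give part 3, and summing over $j\in\Delta$ gives the final claim. ∎

**Lemma 5.** Assume that Assumption 1 holds. If $\omega$ and then $M$ are large enough in terms of $\epsilon$, the sweep has $\mathbb E[|U|1_{\mathcal E}]=o(s)$.

*Proof:* Write $\gamma_k=\gamma_{k,t_1}$. Sums over $k$ run over $\mathcal K$, where $\gamma_k\asymp n/s$ and $|\mathcal K|\asymp\lambda$. Define
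$$Q=\frac1\omega\sum_{r=1}^\omega\sum_k\frac{\gamma_k}{1+\phi_r\gamma_k},\qquad \varphi_r=\lim\frac{n\phi_r}{s}=\frac r\omega\cdot\frac{\omega^2+\omega-1}{\omega^2}.$$
By (1),
$$\frac QL\to\frac1\omega\sum_{r=1}^\omega\int_{1/M}^M\frac{du}{(\pi u/(2+2\epsilon))^2+\varphi_r}.$$
As $M\to\infty$, the integral tends to $(1+\epsilon)\varphi_r^{-1/2}$. As $\omega\to\infty$, the average of $\varphi_r^{-1/2}$ tends to $\int_0^1x^{-1/2}dx=2$. This factor of two is the gain from the bands. Choose $\omega,M$ so that $Q\ge(2+3\epsilon/2)L$ for large $m$.

We show by induction on $c$ that, on $\mathcal E$, only $o_P(s)$ indices of type $c$ are missed. This suffices, since $|U|\le s$ and the number of types is fixed. Each type has $(1+o_P(1))s/\omega^2$ members in $\Delta$. Condition on the types.

*Step 1: perfect cancellation.* Write $X=(X_{jk})$ for the matrix with columns $X_k$, $k\in\mathcal K$. Put
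$$Y_k^c=\sum_{i\in\Delta,\ \mathrm{type}(i)\ge c}A_iX_{ik}+\tilde w_k .$$
For $j\in\Delta$ of type $c$, let
$$u_j=\sum_kX_{jk}\Omega_{c,k}Y_k^c=\Theta_jA_j+\zeta_j,\qquad\Theta_j=\sum_kX_{jk}^2\Omega_{c,k}.$$
The vector $\zeta_j$ is independent of $A_j$. The law of large numbers over $k$ gives $A_j'\Theta_jA_j=(1+o_P(1))Q$ and $\|\Theta_j\|=O_P(L)$.

Among the columns in $Y^c_k$, the $r$th block of band $c$ meets only types $c,\dots,c+r-1$. These are at most $(1+o_P(1))\ell\phi_r$ columns. Given $X$, the entries of $\zeta_j$ are independent and centered, with kurtosis at most 3. In block $r$ their variance is
$$\frac1\ell\sum_{i}\Big(\sum_k\frac{X_{jk}X_{ik}}{1+\phi_r\gamma_k}\Big)^2+\sum_k\frac{X_{jk}^2}{(1+\phi_r\gamma_k)^2}\le(1+o_P(1))\sum_k\frac{X_{jk}^2}{1+\phi_r\gamma_k}.$$
Here $i\ne j$ runs over those columns, and we used the law of large numbers over $i$, given row $j$ of $X$.

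Summing over the band gives $\|\zeta_j\|^2\le(1+o_P(1))\ell Q$, and so $A_j'\zeta_j=O_P(\sqrt Q)$. Since $L=o(\ell)$,
$$A_j'u_j=(1+o_P(1))Q,\qquad\|u_j\|^2\le(1+o_P(1))\ell Q. \tag{8}$$

*Step 2: the actual residual.* Let $U_c$ be the set of missed indices of types below $c$. The cancellation error is
$$f_k:=P_T^\perp Y_k-Y_k^c=P_T^\perp A_{U_c}(X_k)_{U_c}-P_TY_k^c .$$
By induction $|U_c|=o_P(s)$. Cauchy–Schwarz then gives $\sum_k\|(X_k)_{U_c}\|^2=o_P(sL)$.

On $\mathcal E$, $\|P_TY_k^c\|^2\le2\|A_T'Y_k^c\|^2$. Every column that can belong to $T$ is independent of $Y_k^c$, and $\mathbb E\|Y_k^c\|^2=O(n)$. For these columns, $\mathbb E(A_i'Y_k^c)^2=O(1)$ and $\mathbb E\max_i(A_i'Y_k^c)^2=O(\log m)$. Use the first bound for the at most $S$ such columns in $N_t$, and the second for the at most $s/\log m$ false members of $T$. Thus
$$\sum_k\|f_k\|^2=o_P(sL)+O_P(S\lambda)=o_P(sL).$$

The vector $\hat u_j=u_j+\sum_kX_{jk}\Omega_{c,k}f_k$ lies in the range of $\Pi_c$. Since $|\mathcal K|=o(s)$, we have $\|X\|^2=O_P(n)$. The Frobenius norm satisfies $\|X\|_F^2=O_P(sL)$. Summing over $j\in\Delta$ of type $c$,
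$$\sum_j\|\hat u_j-u_j\|^2\le\|X\|^2\sum_k\|f_k\|^2=o_P(s\ell Q),$$
$$\sum_j|A_j'(\hat u_j-u_j)|\le\|X\|_F\|A_\Delta\|\Big(\sum_k\|f_k\|^2\Big)^{1/2}=o_P(sQ).$$
Together with (8), this shows that all but $o_P(s)$ of these $j$ satisfy
$$\ell\|\Pi_cA_j\|^2\ge\ell(A_j'\hat u_j)^2/\|\hat u_j\|^2\ge(2+\epsilon)L .$$
The sweep accepts them. ∎

At age $t$, let $z_i=\mathbb E[x_i\mid\text{frames up to }t]$ be the genie's smoothed path, computed knowing $A$ and the supports. Let $\varrho_i=y_i-Az_i$ be its residual.

**Lemma 6.** On $\mathcal E$, there are constants $C$ and $\vartheta<1$, depending only on $\rho$, such that for large $m$,
$$\|\hat x_t-\hat x_{t,GAKF}\|^2\le\|(z_t)_U\|^2+C\sum_{i=1}^t\vartheta^{t-i}\Big(\bar\delta^2\|(z_i)_U\|^2+\|A_F'\varrho_i\|^2\Big).$$

*Proof:* Each KF estimate is the last frame of the path $\chi$ that minimizes
$$\tfrac12\sum_i\Big(\|y_i-A\chi_i\|^2+\rho^{-2}\|\chi_i-\chi_{i-1}\|^2\Big)$$
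among paths with the supports assumed by that filter. The sum includes the frames before the addition.

Let $\tilde z$ be $z$ with the coordinates in $U$ set to zero. This path is admissible for our filter. By the normal equations for $z$, our minimizing path is $\tilde z+G^{-1}b$, where $G$ is the Hessian on our admissible paths. The vector $b$ vanishes before the addition, and for $1\le i\le t$ and $j\in T_t$,
$$b_{i,j}=A_j'A_U(z_i)_U+1_{\{j\in F\}}A_j'\varrho_i .$$
Since $U$ and $T_t$ are disjoint, $\|A_{T_t}'A_U\|\le\bar\delta$.

The matrix $G$ is block tridiagonal, with spectrum in $[1/2,g]$ for $g=3/2+4/\rho^2$. Expand $G^{-1}=g^{-1}\sum_{p\ge0}(I-G/g)^p$. The $p$th power has block bandwidth $p$ and norm at most $\vartheta^p$, where $\vartheta=1-1/(2g)$. Hence block $(t,i)$ of $G^{-1}$ has norm at most $2\vartheta^{t-i}$. Cauchy–Schwarz completes the proof. ∎

Lemmas 4–6 together give the matching upper bound.

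**Theorem 2.** Assume that Assumption 1 holds. For each $\epsilon\in(0,1)$ there are constants $\omega,M,v_0$ for which the following is true. For every support sequence chosen independently of the banded matrix, with probability tending to one, Algorithm 1 satisfies:

1. $R\le(1+2\epsilon)^2R_*$;
2. $\sum_t|N_t\setminus T_t|\le(1+2\epsilon)S\tau_*$ and $\sup_t|T_t\setminus N_t|\le s/\log m$;
3. $T_t=N_t$ and $\hat x_t=\hat x_{t,GAKF}$ whenever the latest addition is at least $\log^{3/2}m$ frames old.

The work per frame is polynomial in $m$.

*Proof:* The last clean-up occurs at age $O(\tau_*\lambda^{-1}\log m)=o(\log^{3/2}m)$, which is before the next addition. So Lemma 4 gives part 3 and the bound on false additions. Each step is linear algebra on at most $\log^{3/2}m$ stored frames, so the work is polynomial. We now work on $\mathcal E$ and sum Lemma 6.

For ages $t<t_1$ we have $U=\Delta$ and $F=\emptyset$. Summed over these ages and all additions, $\|(x_t)_\Delta\|^2$ gives $S$ independent, identically distributed path energies. By Chebyshev's inequality, their total is
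$$(1+o_P(1))S\rho^2t_1^2/2=(1+o_P(1))(1+\epsilon)^2R_* .$$
Replacing $x_t$ by $z_t$ changes this by $o_P(R_*)$, as in the proof of Theorem 1. The terms containing $\bar\delta^2$ have total mean $o(R_*)$.

For later ages, condition on $A$. Then $z_{i,j}$ is a centered Gaussian with variance at most $\rho^2i$ for $j\in\Delta$. Also $\varrho_i$ is a conditional mean of $w_i$, so each $A_j'\varrho_i$ is a centered Gaussian with variance at most 1. By Cauchy–Schwarz and the Gaussian maximal inequality,
$$\mathbb E\big[\|(z_i)_U\|^21_{\mathcal E}\big]\le\rho^2t\sqrt{3s\,\mathbb E[|U|1_{\mathcal E}]},\qquad\mathbb E\big[\|A_F'\varrho_i\|^21_{\mathcal E}\big]=O(s).$$
The second quantity is zero from the first clean-up onward. By Lemmas 4 and 5, the ages $t\ge t_1$ of one addition therefore cost, in mean,
$$o(s\tau_*^2)+O(s\tau_*)+O\Big(s\tau_*^2\sum_vv^2e^{-v\lambda/32}\Big)=o(s\tau_*^2).$$
Summing over additions and applying Markov's inequality gives part 1.

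For part 2, the ages below $t_1$ contribute at most $St_1$ misses. The later ages contribute, in mean,
$$o(S\tau_*)+O\Big(S\tau_*\sum_vve^{-v\lambda/16}\Big)=o(S\tau_*).\qquad∎$$

The banded matrix satisfies $\mathcal G$ with probability tending to one, so Theorem 1 applies to it. If $\epsilon$ tends to zero slowly enough, the two theorems give $R/R_*\to1$ in probability for uniformly random supports.

## 5. Discussion and Open Questions

Under Assumption 1, the isometry condition of [2] can be dropped. It suffices that $n/S$ tend to infinity, however slowly. The filter then coincides with the GA-KF within $\log^{3/2}m$ frames of each addition, and neither its price nor its mean delay can be improved to first order in the sense of Theorem 1.

The price does not depend on $\sigma_{sys}$, because a faster walk is detected sooner but costs more per frame. It also measures the value of slow support change. Within this regime, adding the same $S$ indices in twice as many batches halves the price.

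The results are asymptotic. Theorem 2 holds in probability for each support sequence, and we do not claim it in expectation or for all sequences at once. We have not treated the boundary case $n\asymp S$, the range where $n$ is at least of order $s\log(m/s)$, removals, or time-varying matrices. The lower bound also applies when the addition times are unknown, but Algorithm 1 uses them.
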